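\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\M}{\mathbb M}
\newcommand{\E}{\mathbf E}
\newcommand{\Eb}{\overline{\mathbf E}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\ts}{\theta^\star}
\newcommand{\tn}{\widehat\theta_n}

\title{Asymptotic normality of residuals for stationary marked Gibbs
point processes through independent blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
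Goodness-of-fit tests for Gibbs point processes rest on a theorem of
Coeurjolly and Lavancier: the residuals of a stationary finite-range model
are asymptotically normal, without any mixing assumption. Its proof uses a
central limit theorem for triangular arrays of conditionally centered random
fields. We show that Lyapunov's theorem for independent variables is enough.
Given the points that lie in a grid of thin corridors, the contributions of
the remaining blocks are independent and exactly centered, and the corridors
themselves are negligible. One argument covers several subdomains and several
test functions together. It also identifies the limit when the Gibbs measure
is not ergodic.
\end{abstract}

\section{Introduction}

Residuals of spatial point processes were introduced by Baddeley, Turner,
M{\o}ller and Hazelton \cite{BTMH}. Coeurjolly and Lavancier \cite{CL} proved
their asymptotic normality for stationary marked Gibbs models with finite
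range, and derived $\chi^2$ tests from it. Their result comes in two
frameworks: one test function on several subdomains
\cite[Proposition 4]{CL}, and several test functions on one domain
\cite[Proposition 6]{CL}.

A phase transition may occur, so mixing estimates are not available. Their
usual substitute is conditional centering. It was used by Guyon and K\"unsch
\cite{GK} for the Ising model, and developed by Jensen and K\"unsch \cite{JK}
and Comets and Jan\v{z}ura \cite{CJ}, with Bolthausen's form \cite{Bol} of
Stein's method. Dedecker \cite{Ded} obtained a more general theorem for
stationary fields by Lindeberg's method. Later work covers Takacs--Fiksel
estimators \cite{CDDL}, infinite-range interactions \cite{CL17} and other
dependent fields \cite{Deb}. All these proofs go through a central limit
theorem for dependent variables. In \cite{CL} the window is moreover tiled
exactly, by cells whose size changes with the window. This calls for a
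triangular-array version of that theorem, and then for a long case-by-case
verification of its variance condition.

The proof given here is a reduction to independent variables. Remove from the
window a sparse grid of corridors, as wide as the interaction range, and
condition on all the points outside the remaining blocks. The blocks become
independent by the Markov property. For a general statistic this would achieve
little, because the conditional means of the blocks would still fluctuate. For
the innovations, these means are zero. So Lyapunov's theorem applies, and the
ergodic theorem supplies the variance. The blocks need not tile the window,
since the strip left along its boundary is discarded with the corridors. A
single fixed lattice therefore suffices. The subdomains turn out to be
asymptotically independent, and the covariance matrices of both frameworks are
read off from the independence of a Gaussian sample mean and the deviations
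from it.

The ingredients are classical. Blocks and corridors go back to Bernstein
\cite{Ber}. Conditioning a Markov field to create independence is the idea of
Besag's coding method \cite{Bes}. It gives the asymptotic normality of coding
estimators \cite{GH}, which leave out a fixed proportion of the sites, and it
serves in \cite{JK} and \cite[Proposition 7]{CL} to bound a variance from
below. To our knowledge, it has not been used to prove the present theorem.

Two points in the statements of \cite{CL} need care. The proofs there assume
that the Gibbs measure is ergodic. Without ergodicity the limit is a Gaussian
mixture, as noted in \cite[Remark 2]{CDDL}, and we treat both cases. They also
control derivatives near the true parameter by their values at that parameter,
which is a domination hypothesis, and we state it explicitly. Counterexamples
show that neither point can be ignored.

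Section~\ref{sec-back} fixes the setting and Section~\ref{sec-asymp} states
the results. Section~\ref{sec-disc}, which is not needed for the proofs,
compares our assumptions with those of \cite{CL}. The proofs are in
Section~\ref{sec-proofs}. The abstract central limit theorem of \cite{CL} is
not used, but for completeness it is given a short proof in
Appendix~\ref{app}.

\section{Background on Gibbs point processes and their residuals}
\label{sec-back}

\subsection{Notation and ergodic theorems}

We write $|\cdot|$ for the uniform norm, the volume or the cardinality, and
$\|\cdot\|$ for the Euclidean or Frobenius norm. The letter $A$ always stands
for a bounded Borel subset of $\R^d$. A \emph{box} is a product of bounded
intervals. We fix $D>0$, put $A\oplus D=A+[-D,D]^d$, and call \emph{cells} the
cubes
\[
\Delta_k=kD+[-D/2,D/2)^d,\qquad k\in\Z^d .
\]

Marks belong to a probability space $(\M,\nu)$, and $M$ is an independent mark
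with law $\nu$. Marked points are written $x^m$, and $\mu$ is the product of
Lebesgue measure and $\nu$. For a locally finite configuration $\varphi$, we
denote by $\varphi_\Lambda$ its restriction to $\Lambda\times\M$ and by
$\tau_x\varphi$ its translate by $-x$. The canonical point process $\Phi$ has
a stationary law $P$, and $\cF_\Lambda=\sigma(\Phi_\Lambda)$.

Let $\cI$ be the $\sigma$-algebra of events that are a.s.\ invariant under
each $\tau_x$, $x\in\R^d$. Define $\cI_D$ in the same way from the $\tau_{kD}$,
$k\in\Z^d$. We set
\[
\Eb=\E(\,\cdot\mid\cI),\qquad\text{so that $\Eb=\E$ when $P$ is ergodic.}
\]
Up to null sets,
\begin{equation}\label{tail}
\cI\subset\cI_D\subset\cF_{A^c}.
\end{equation}
Indeed, an event of $\cI_D$ can be approximated by an event depending on a
bounded region, and a lattice translation moves this region off $A$ without
changing the error.

We use two standard forms of the mean ergodic theorem (see \cite{NZe} and
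\cite[Chapter 10]{Kal}). Let $g$ be an integrable variable, and let $\zeta$ be
a random measure of finite intensity with $\zeta(A+x)=\zeta(A)\circ\tau_x$.
Then, in $L^1$,
\begin{equation}\label{erg}
\frac1{|\cK|}\sum_{k\in\cK}g\circ\tau_{kD}\longrightarrow\E(g\mid\cI_D),
\qquad
\frac{\zeta(\Lambda)}{|\Lambda|}\longrightarrow\Eb\,\zeta([0,1]^d),
\end{equation}
as all sides of the lattice box $\cK\subset\Z^d$ and of the cube
$\Lambda\subset\R^d$ tend to infinity. Their positions do not matter, because
$P$ is stationary and the limits are invariant.

\subsection{The model}

Let $V_A(\varphi;\theta)\in\R\cup\{+\infty\}$, $\theta\in\Theta\subset\R^p$,
be a compatible family of energies: for $A\subset A'$, $V_{A'}$ is the sum of
$V_A$ and a function of $\varphi_{A^c}$. The local energy is
$V(x^m|\varphi;\theta)=V_A(\varphi\cup x^m;\theta)-V_A(\varphi;\theta)$, for
any $A\ni x$.

\begin{itemize}
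\item[\textbf{[Mod]}] The energies are translation invariant and hereditary
(an infinite energy stays infinite when a point is added), and
$V(x^m|\varphi;\theta)$ depends on $\varphi$ only through
$\varphi_{\{x\}\oplus D}$. The law $P$ is a stationary Gibbs measure for an
interior point $\ts$ of $\Theta$. That is, given $\cF_{A^c}$, the density of
$\Phi_A$ with respect to the Poisson process of intensity $\mu$ is
proportional to $e^{-V_A(\cdot\,;\ts)}$.
\end{itemize}
The Georgii--Nguyen--Zessin (GNZ) formula \cite{Geo,NZ} then holds: for $g$
nonnegative, or such that one side converges absolutely,
\begin{equation}\label{gnz}
\E\sum_{x^m\in\Phi}g(x^m,\Phi\setminus x^m)
=\E\int g(x^m,\Phi)\,e^{-V(x^m|\Phi;\ts)}\mu(dx^m).
\end{equation}

\subsection{Innovations and residuals}

Let $h=(h_1,\dots,h_s)^T$ be a vector of translation invariant test functions.
Put $f(x^m,\varphi;\theta)=h(x^m,\varphi;\theta)e^{-V(x^m|\varphi;\theta)}$
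and
\[
R_A(\theta)=\int_{A\times\M}f(x^m,\Phi;\theta)\,\mu(dx^m)
-\sum_{x^m\in\Phi_A}h(x^m,\Phi\setminus x^m;\theta).
\]
The \emph{innovations} are $I_A=R_A(\ts)$. The \emph{residuals} are
$R_A(\tn)$, where $\tn$ estimates $\ts$. Whenever
$\E\|f(0^M,\Phi;\ts)\|<\infty$, we have
\begin{equation}\label{center}
\E(I_A\mid\cF_{A^c})=0 .
\end{equation}
To see this, apply \eqref{gnz} to
$\mathbf 1_A(x)h(x^m,\varphi;\ts)u(\varphi_{A^c})$ with $u$ bounded, and note
that deleting a point of $A$ does not change $\varphi_{A^c}$.

\section{Asymptotic properties}\label{sec-asymp}

The window $\Lambda_n$ is a cube. It is the disjoint union of cubes
$\Lambda_{j,n}$, $j\in\cJ$, of common side $\ell_n\to\infty$, where $\cJ$ is a
fixed finite set. The numbers $\ell_n$ are otherwise arbitrary.

\subsection{Assumptions}

\begin{definition}
A family $(Y_A)$ of $\R^q$-valued functions of $\Phi$ is \emph{admissible} if
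\begin{itemize}
\item[(i)] $Y_{A\cup A'}=Y_A+Y_{A'}$ for disjoint $A,A'$, and
$Y_{A+x}=Y_A\circ\tau_x$;
\item[(ii)] $\E\|Y_A\|^3<\infty$;
\item[(iii)] $\E(Y_A\mid\cF_{A^c})=0$;
\item[(iv)] $\E\|Y_{\Gamma_n}\|^2\to0$ for all boxes $\Gamma_n$ with
$\sup_{x\in\Gamma_n}|x|\to0$;
\item[(v)] $Y_A$ is $\cF_{A\oplus D}$-measurable.
\end{itemize}
We then write
$\Sigma(Y)=D^{-d}\sum_{|k|\le1}\Eb\big(Y_{\Delta_0}Y_{\Delta_k}^T\big)$.
This matrix is symmetric, by stationarity.
\end{definition}

The superscript $(1)$ denotes the Jacobian matrix with respect to $\theta$.

\begin{itemize}
\item[\textbf{[C]}] $\E\|f(0^M,\Phi;\ts)\|<\infty$. The functions $h$ and $f$
are continuously differentiable in $\theta$ on a ball $\mathcal V$ centered at
$\ts$, and
\begin{equation}\label{dom}
\E\Big(\sup_{\theta\in\mathcal V}\|f^{(1)}(0^M,\Phi;\theta)\|
+\sup_{\theta\in\mathcal V}\|h^{(1)}(0^M,\Phi;\theta)\|\,
e^{-V(0^M|\Phi;\ts)}\Big)<\infty .
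\end{equation}
\item[\textbf{[N]}] The innovations satisfy (ii), (iv) and (v).
\item[\textbf{[E]}]
$\tn-\ts=|\Lambda_n|^{-1}U_{\Lambda_n}+o_P(|\Lambda_n|^{-1/2})$ for some
admissible family $U$.
\end{itemize}
The innovations satisfy (i) by definition and (iii) by \eqref{center}. So
under these assumptions the $\R^{s+p}$-valued family $(I,U)$ is admissible.

\subsection{Linearization of the residuals}

Define the $(s,p)$ matrix
\[
\cE=\Eb\int_\M\Big(h^{(1)}(0^m,\Phi;\ts)e^{-V(0^m|\Phi;\ts)}
-f^{(1)}(0^m,\Phi;\ts)\Big)\nu(dm).
\]
When $V$ is differentiable in $\theta$, the integrand is $hV^{(1)}e^{-V}$,
which is the expression used in \cite{CL}.

\begin{proposition}\label{prop-lin}
Assume \textbf{[Mod]}, \textbf{[C]} and $\tn-\ts=O_P(\ell_n^{-d/2})$. Then for
each $j\in\cJ$,
\[
R_{\Lambda_{j,n}}(\tn)
=I_{\Lambda_{j,n}}-\ell_n^d\,\cE(\tn-\ts)+o_P(\ell_n^{d/2}).
\]
\end{proposition}

\subsection{Asymptotic normality of admissible families}

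\begin{proposition}\label{prop-clt}
Assume \textbf{[Mod]} and let $Y$ be admissible. Let $\Lambda_{j,n}$,
$j\in\cJ$, be disjoint cubes of side $\ell_n\to\infty$, in any position. For
$a_j\in\R^q$, put $S_n=\ell_n^{-d/2}\sum_j a_j^TY_{\Lambda_{j,n}}$. Then
\[
\Eb\,e^{iS_n}\longrightarrow
\exp\Big(-\frac12\sum_{j\in\cJ}a_j^T\Sigma(Y)a_j\Big)\qquad\text{in }L^1 .
\]
\end{proposition}

For ergodic $P$, this says that the vectors $\ell_n^{-d/2}Y_{\Lambda_{j,n}}$
converge jointly to independent $\mathcal N(0,\Sigma(Y))$ vectors. The matrix
$\Sigma(Y)$ may be singular.

\subsection{Asymptotic normality of the residuals}

Let $R_{\infty,A}=I_A-\cE U_A$ and
\[
\Sigma_{Inn}=D^{-d}\sum_{|k|\le1}\Eb\big(I_{\Delta_0}I_{\Delta_k}^T\big),
\qquad
\Sigma_{Res}=D^{-d}\sum_{|k|\le1}
\Eb\big(R_{\infty,\Delta_0}R_{\infty,\Delta_k}^T\big).
\]
The $\cI$-measurable matrix $\cE$ is treated as a constant under $\Eb$, so
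$\Sigma_{Res}=(\mathrm{Id},-\cE)\,\Sigma(I,U)\,(\mathrm{Id},-\cE)^T$.

\begin{theorem}\label{main}
Under \textbf{[Mod]}, \textbf{[C]}, \textbf{[N]} and \textbf{[E]},
\[
\ell_n^{-d/2}\big(R_{\Lambda_{j,n}}(\tn)\big)_{j\in\cJ}
\stackrel{d}{\longrightarrow}\mathcal N(0,\mathbf\Sigma),
\]
where $\mathbf\Sigma$ is made of the $(s,s)$ matrices
\begin{equation}\label{cov}
\mathbf\Sigma_{jj'}=\mathbf 1_{j=j'}\,\Sigma_{Inn}
+|\cJ|^{-1}(\Sigma_{Res}-\Sigma_{Inn}),\qquad j,j'\in\cJ .
\end{equation}
If $P$ is ergodic, $\mathbf\Sigma$ is deterministic. In general,
$\mathcal N(0,\mathbf\Sigma)$ denotes the mixture with characteristic function
$u\mapsto\E\exp(-u^T\mathbf\Sigma u/2)$.
\end{theorem}

The cases $s=1$ and $|\cJ|=1$ give Propositions 4 and 6 of \cite{CL}, with the
same covariance matrices.

\begin{corollary}
Assume in addition that $P$ is ergodic.
\begin{itemize}
\item Framework 1. If $s=1$, then $\Sigma_{Inn}$ and $\Sigma_{Res}$ are
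numbers $\lambda_{Inn}$ and $\lambda_{Res}$. The limit is centered Gaussian
with covariance
$\lambda_{Inn}\mathrm{Id}+|\cJ|^{-1}(\lambda_{Res}-\lambda_{Inn})
\mathbf e\mathbf e^T$, where $\mathbf e=(1,\dots,1)^T$.
\item Framework 2. For any $s$,
$|\Lambda_n|^{-1/2}R_{\Lambda_n}(\tn)\stackrel{d}{\longrightarrow}
\mathcal N(0,\Sigma_{Res})$.
\end{itemize}
\end{corollary}

\section{Discussion of the assumptions}\label{sec-disc}

Our \textbf{[Mod]} is that of \cite{CL}. Our \textbf{[N]} and \textbf{[E]} are
its [N2--4] and [E2(bis)], required only at $\ts$. The translation invariance
of $h$ and $U$ is tacit there. We need neither the second derivatives of [N1]
nor the strong consistency [E1]. Our \textbf{[C]} is its [C1--2], except that
[C2] is printed at $\theta=\ts$, without the suprema of \eqref{dom}.

\subsection{The domination condition}

The proofs of Propositions 2 and 3 of \cite{CL} replace derivatives at
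intermediate parameter values by derivatives at $\ts$, up to a factor 2. This
presupposes a condition such as \eqref{dom}, and one is indeed assumed in the
later paper \cite[{[C4]}]{CDDL}. With no such condition the conclusion is
false, as the next example shows.

Take the Poisson model $V(x^m|\varphi;\theta)=\theta$, with $\ts=0$ and
uniform marks in $(0,1)$. Let $\chi\ge0$ be smooth and supported in $[1/2,2]$,
with $\chi(1)=1$. Set $h(x^m,\varphi;\theta)=m^{-1}\chi(\theta/m)$. For fixed
$\theta$ this function is bounded, and for fixed $m$ it vanishes near $\ts$.
Let $\tn$ be the smallest mark in $\Lambda_n$ (or $0$ if there is none), where
$\Lambda_n\uparrow\R^d$. Then $\tn\to0$ a.s.\ and $\tn=O_P(|\Lambda_n|^{-1})$,
so all the printed assumptions of \cite{CL} hold, with $U=0$. The integral in
$R_{\Lambda_n}(\tn)$ is at most $c|\Lambda_n|$, where $c=\int\chi(u)\,du/u$.
With probability $1-e^{-1/(c+1)}$, some mark in $\Lambda_n$ is smaller than
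$((c+1)|\Lambda_n|)^{-1}$. The sum is then at least
$1/\tn\ge(c+1)|\Lambda_n|$, so $R_{\Lambda_n}(\tn)\le-|\Lambda_n|$. Hence the
normalized residuals are not even tight.

For the exponential models and the four kinds of residuals studied in
\cite{CL}, condition \eqref{dom} follows from the assumptions made there. In
those cases $V$ is linear in $\theta$ and bounded below, and
$h=we^{\alpha V}$, with $\alpha\in\{0,\frac12,1\}$ and $w$ an indicator free
of $\theta$. So $f$ is bounded. For each $\theta$ near $\ts$, [N3] makes
$R_A(\theta)$ integrable on a small cube $A$, and \eqref{gnz} then gives
$\E\big(h(0^M,\Phi;\theta)e^{-V(0^M|\Phi;\ts)}\big)<\infty$. Finally, $f$ and
$h$ are nonnegative and convex in $\theta$. Their gradients on a small cube
around $\ts$ are thus bounded by a constant times the sum of their values at
the vertices of the doubled cube. This proves \eqref{dom}.

\subsection{The non-ergodic case}

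The mixture in Theorem~\ref{main} need not be Gaussian. Take the two-type
Widom--Rowlinson model, in which points of different types are at distance at
least $D$, with $h=\mathbf 1_{m=1}$ and $\tn=\ts$. Given the points of type 2,
those of type 1 form a Poisson process, and $-I_A$ is their centered number in
$A$. Thus $\Sigma_{Inn}=\Sigma_{Res}$ is the spatial density of the points of
type 1. At high activity there are two stationary Gibbs measures with
different intensities of type 1 \cite{Rue}. If $P$ is their average,
$\Sigma_{Res}$ is not constant and the limit is not Gaussian.

\section{Proofs}\label{sec-proofs}

\subsection{Two lemmas}

The first lemma is the spatial Markov property.

\begin{lemma}\label{lem-markov}
Let $W$ be the union of bounded Borel sets $B_1,\dots,B_r$ such that
$(B_i\oplus D)\cap B_j=\emptyset$ for $i\ne j$. Given $\cF_{W^c}$, the
configurations $\Phi_{B_1},\dots,\Phi_{B_r}$ are independent.
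\end{lemma}

\begin{proof}
Start from the outside configuration $\varphi_{W^c}$, whose energy is a.s.\
finite by heredity. Add the marked points $y_1,y_2,\dots$ of $\varphi_W$ one
by one, first those of $B_1$, then those of $B_2$, and so on. This gives
\[
e^{-V_W(\varphi;\ts)}=e^{-V_W(\varphi_{W^c};\ts)}
\prod_t e^{-V(y_t|\varphi_{W^c}\cup\{y_1,\dots,y_{t-1}\};\ts)},
\]
where, by heredity, both sides vanish if the energy becomes infinite along the
way. Since the range is $D$, the factors with $y_t$ in $B_i$ depend only on
$\varphi_{B_i}$ and $\varphi_{W^c}$. So the conditional density is a product
over $i$, and so is the reference Poisson law.
\end{proof}

\begin{lemma}\label{lem-l2}
Let $Y$ be admissible and let $\Gamma_k\subset\Delta_k$ be boxes. Then
\begin{equation}\label{orth}
\E\big(Y_{\Gamma_k}Y_{\Gamma_l}^T\mid\cF_{\Delta_k^c}\big)=0
\qquad\text{if }|k-l|\ge2 .
\end{equation}
Moreover $\E\|\sum_{k\in\cK}Y_{\Gamma_k}\|^2\le C|\cK|$ for every finite
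$\cK\subset\Z^d$, where $C$ depends neither on $\cK$ nor on the boxes.
\end{lemma}

\begin{proof}
If $|k-l|\ge2$, then $Y_{\Gamma_l}$ is $\cF_{\Delta_k^c}$-measurable by (v),
and (iii) gives \eqref{orth}. Hence
$\E\|\sum_kY_{\Gamma_k}\|^2\le3^d\sum_k\E\|Y_{\Gamma_k}\|^2$. By (iv) and
stationarity, there is $\varepsilon>0$ such that $\E\|Y_\Gamma\|^2\le1$ for
all boxes $\Gamma$ with sides at most $\varepsilon$. Each $\Gamma_k$ splits
into at most $\lceil D/\varepsilon\rceil^d$ such boxes, so
$\E\|Y_{\Gamma_k}\|^2\le\lceil D/\varepsilon\rceil^{2d}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop-clt}}

Write $\ell=\ell_n$ and $N=\lceil\ell^{1/5}\rceil$.

\medskip\noindent
{\it\underline{First step}: removing the corridors.}
Call $\Delta_k$ a corridor cell if some coordinate of $k$ is divisible by $N$.
The other cells form cubes of side $(N-1)D$, and we call \emph{blocks} those
of these cubes that are contained in one of the $\Lambda_{j,n}$. For a block
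$B\subset\Lambda_{j,n}$, put $\xi_B=\ell^{-d/2}a_j^TY_B$.

The part of $\Lambda_{j,n}$ outside the blocks is a union of boxes
$\Lambda_{j,n}\cap\Delta_k$, where $\Delta_k$ is a corridor cell or lies
within distance $ND$ of the boundary of $\Lambda_{j,n}$. There are
$O(\ell^d/N+N\ell^{d-1})=o(\ell^d)$ such boxes. By Lemma~\ref{lem-l2},
\begin{equation}\label{step1}
S_n-\sum_B\xi_B\longrightarrow0\qquad\text{in }L^2 .
\end{equation}
Let $W$ be the union of the blocks and $\cG_n=\cF_{W^c}$. \emph{Given $\cG_n$,
the variables $\xi_B$ are independent and centered.} They are independent by
Lemma~\ref{lem-markov} and (v), and centered by (iii).

\medskip\noindent
{\it\underline{Second step}: the conditional variance.}
By \eqref{orth}, the conditional variance $s_n^2=\sum_B\E(\xi_B^2\mid\cG_n)$
equals $\E(Q_n\mid\cG_n)$, where
\[
Q_n=\ell^{-d}\sum_j\ \sum_{B\subset\Lambda_{j,n}}\
\sum_{\substack{\Delta_k,\Delta_l\subset B\\|k-l|\le1}}
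(a_j^TY_{\Delta_k})(a_j^TY_{\Delta_l}).
\]
Compare $Q_n$ with the ergodic average
\[
\ell^{-d}\sum_j\ \sum_{k:\,\Delta_k\subset\Lambda_{j,n}}g_j\circ\tau_{kD},
\qquad
g_j=\sum_{|l|\le1}(a_j^TY_{\Delta_0})(a_j^TY_{\Delta_l}).
\]
The products missing from $Q_n$ have $\Delta_k$ outside the blocks or next to
a corridor cell. There are $o(\ell^d)$ of them, and they are bounded in $L^1$.
So \eqref{erg} gives
\[
Q_n\longrightarrow\sigma^2:=D^{-d}\sum_j\E(g_j\mid\cI_D)\qquad\text{in }L^1 .
\]
By \eqref{tail}, $\sigma^2$ is $\cG_n$-measurable. Therefore
\begin{equation}\label{step2}
\E|s_n^2-\sigma^2|\le\E|Q_n-\sigma^2|\longrightarrow0 ,
\end{equation}
and in particular $\sigma^2\ge0$.

\medskip\noindent
{\it\underline{Third step}: Lyapunov's theorem.}
We use it in the form of its usual estimate. If $\xi$ is centered with
variance $v$, then comparing both terms with $1-v/2$ gives
\[
|\E e^{i\xi}-e^{-v/2}|\le\tfrac16\E|\xi|^3+\tfrac14v^{3/2}\le\E|\xi|^3 .
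\]
Apply this to each $\xi_B$ given $\cG_n$ and multiply over the blocks. All the
factors have modulus at most one, so the errors add:
\[
\E\Big|\E\big(e^{i\sum_B\xi_B}\mid\cG_n\big)-e^{-s_n^2/2}\Big|
\le\sum_B\E|\xi_B|^3 .
\]
There are $O(\ell^d/N^d)$ blocks, and $\E|\xi_B|^3=O(N^{3d}\ell^{-3d/2})$ by
(ii) and Minkowski's inequality. The right side is thus
$O(N^{2d}\ell^{-d/2})=O(\ell^{-d/10})$. With \eqref{step1} and \eqref{step2},
we get $\E(e^{iS_n}\mid\cG_n)\to e^{-\sigma^2/2}$ in $L^1$. Since
$\cI_D\subset\cG_n$,
\begin{equation}\label{step3}
\E(e^{iS_n}\mid\cI_D)\longrightarrow e^{-\sigma^2/2}\qquad\text{in }L^1 .
\end{equation}

\medskip\noindent
{\it\underline{Fourth step}: from $\cI_D$ to $\cI$.}
Fix $x\in\R^d$. We proved \eqref{step3} for cubes in any position, and
$\sigma^2$ does not depend on the position. So \eqref{step3} also holds for
the cubes $\Lambda_{j,n}+x$, that is, for $S_n\circ\tau_x$. On the other hand,
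$\tau_x$ preserves both $P$ and $\cI_D$, so
\[
\E(e^{iS_n\circ\tau_x}\mid\cI_D)=\E(e^{iS_n}\mid\cI_D)\circ\tau_x
\longrightarrow e^{-\sigma^2\circ\tau_x/2}.
\]
Hence $\sigma^2\circ\tau_x=\sigma^2$ a.s., and $\sigma^2$ is $\cI$-measurable.
It follows that $\sigma^2=\Eb\sigma^2=\sum_ja_j^T\Sigma(Y)a_j$. Applying $\Eb$
to \eqref{step3} completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop-lin}}

Write $\Lambda=\Lambda_{j,n}$ and let
\[
\zeta(A)=\int_{A\times\M}f^{(1)}(x^m,\Phi;\ts)\,\mu(dx^m)
-\sum_{x^m\in\Phi_A}h^{(1)}(x^m,\Phi\setminus x^m;\ts).
\]
By \textbf{[C]} and \eqref{gnz}, each entry of $\zeta$ is a difference of two
stationary random measures of finite intensity. Identity \eqref{center} for
the test function $h^{(1)}$, together with \eqref{tail}, gives
$\Eb\,\zeta([0,1]^d)=-\cE$. So $|\Lambda|^{-1}\zeta(\Lambda)\to-\cE$ in $L^1$,
by \eqref{erg}.

For $g\in\{f,h\}$ and small $r>0$, put
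$g_r=\sup_{\|\theta-\ts\|\le r}
\|g^{(1)}(\cdot\,;\theta)-g^{(1)}(\cdot\,;\ts)\|$, and let
\[
\omega_n(r)=\frac1{|\Lambda|}\Big(\int_{\Lambda\times\M}f_r(x^m,\Phi)\,
\mu(dx^m)+\sum_{x^m\in\Phi_\Lambda}h_r(x^m,\Phi\setminus x^m)\Big).
\]
The event $\|\tn-\ts\|\le r$ has probability tending to one. On this event the
mean value inequality gives
\[
|\Lambda|^{-1/2}\big\|R_\Lambda(\tn)-I_\Lambda-\zeta(\Lambda)(\tn-\ts)\big\|
\le|\Lambda|^{1/2}\|\tn-\ts\|\;\omega_n(r).
\]
By \eqref{gnz} and stationarity,
$\E\,\omega_n(r)=\E\big(f_r(0^M,\Phi)+h_r(0^M,\Phi)e^{-V(0^M|\Phi;\ts)}\big)$.
This does not depend on $n$, and it tends to $0$ with $r$ by \eqref{dom} and
dominated convergence. As $|\Lambda|^{1/2}\|\tn-\ts\|=O_P(1)$, the left side
of the last display is $o_P(1)$. Finally, replacing $\zeta(\Lambda)$ by
$-|\Lambda|\cE$ changes it by $o_P(1)\,O_P(1)$. \qed

\subsection{Proof of Theorem~\ref{main}}

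Apply Proposition~\ref{prop-clt} to $Y=(I,U)$. The vectors
$\ell_n^{-d/2}(I_{\Lambda_{j,n}},U_{\Lambda_{j,n}})$, $j\in\cJ$, converge in
law to vectors $(G_j,H_j)$ which, given $\cI$, are independent with law
$\mathcal N(0,\Sigma(I,U))$. The convergence is joint with $\cE$, because the
$L^1$ limit in Proposition~\ref{prop-clt} can be multiplied by any bounded
function of $\cE$.

Since $U_{\Lambda_n}=\sum_jU_{\Lambda_{j,n}}$, assumption \textbf{[E]} gives
$\tn-\ts=O_P(\ell_n^{-d/2})$, and Proposition~\ref{prop-lin} applies. Let
$\overline G$ and $\overline H$ be the averages of the $G_j$ and of the $H_j$.
Then, jointly in $j$,
\begin{align*}
\ell_n^{-d/2}R_{\Lambda_{j,n}}(\tn)
&=\ell_n^{-d/2}\big(I_{\Lambda_{j,n}}-|\cJ|^{-1}\cE U_{\Lambda_n}\big)
+o_P(1)\\
&\stackrel{d}{\longrightarrow}\ G_j-\cE\overline H
=(G_j-\overline G)+(\overline G-\cE\overline H).
\end{align*}
Work given $\cI$. The deviations $G_j-\overline G$ of a Gaussian sample are
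independent of the sample mean $(\overline G,\overline H)$, and their
covariances are $(\mathbf 1_{j=j'}-|\cJ|^{-1})\Sigma_{Inn}$. The term
$\overline G-\cE\overline H$ is the average of $|\cJ|$ independent
$\mathcal N(0,\Sigma_{Res})$ vectors, so its covariance is
$|\cJ|^{-1}\Sigma_{Res}$. The sum of the two is \eqref{cov}. \qed

\appendix
\section{The central limit theorem for triangular arrays}\label{app}

The following is Theorem 21 of \cite{CL}. It concerns fields that need not be
Markov, and it was not used above. The identity that starts its proof is the
one of \cite{Bol,GK,JK,CL}. We integrate it as a differential equation, in the
manner of Tikhomirov \cite{Tik}. This avoids Stein's criterion, the
normalization by $\Sigma^{-1/2}$ and the separate argument for singular
$\Sigma$.

\begin{theorem}
For each $n$, let $(X_{n,k})_{k\in\Z^d}$ be a random field and let
$\cK_n\subset\Z^d$ be finite, with $|\cK_n|\to\infty$. For $k\in\cK_n$, let
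$Z_{n,k}\in\R^q$ be a measurable function of $(X_{n,l})_{|l-k|\le1}$. Assume
that $\sup_{n,k}\E\|Z_{n,k}\|^3<\infty$, that
$\E(Z_{n,k}\mid X_{n,l},\,l\ne k)=0$, and that
\[
|\cK_n|^{-1}\sum_{k,l\in\cK_n,\ |k-l|\le1}Z_{n,k}Z_{n,l}^T
\longrightarrow\Sigma\qquad\text{in }L^1
\]
for a deterministic symmetric matrix $\Sigma\ge0$. Then
$|\cK_n|^{-1/2}\sum_{k\in\cK_n}Z_{n,k}\stackrel{d}{\longrightarrow}
\mathcal N(0,\Sigma)$.
\end{theorem}

\begin{proof}
Fix $u\in\R^q$. With all indices in $\cK_n$, put
$z_k=|\cK_n|^{-1/2}u^TZ_{n,k}$, $S=\sum_kz_k$, $T_k=\sum_{|l-k|\le1}z_l$,
$\sigma^2=u^T\Sigma u$ and $\psi(t)=\E e^{itS}$. As $S-T_k$ is a function of
$(X_{n,l})_{l\ne k}$, we have $\E(z_ke^{it(S-T_k)})=0$. Hence
\[
\psi'(t)=i\sum_k\E\big(z_k(1-e^{-itT_k})e^{itS}\big).
\]
Since $|1-e^{-ix}-ix|\le x^2/2$, it follows that for $0\le t\le1$,
\[
|\psi'(t)+t\sigma^2\psi(t)|
\le\E\Big|\sum_kz_kT_k-\sigma^2\Big|+\frac12\sum_k\E\big(|z_k|T_k^2\big)
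=:\varepsilon_n .
\]
The first term tends to $0$ by assumption. The second is $O(|\cK_n|^{-1/2})$
by H\"older's inequality. Integrating the derivative of
$e^{t^2\sigma^2/2}\psi(t)$ over $[0,1]$ gives
$|\psi(1)-e^{-\sigma^2/2}|\le\varepsilon_n\to0$.
\end{proof}

\end{document}
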